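# Stable Failure of the Lagrange Multiplier Rule in Generalized Semi-Infinite Programming with Lower-Level Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For generalized semi-infinite problems whose index sets are described by inequalities, a reduction ansatz, and with it a multiplier rule, is known to hold generically at all local minimizers. We show that this is false when the index sets may also be described by equations. For each $p\in\{16,22,28,\dots\}$ and a suitable large number of decision variables, we construct a nonempty open set of smooth problems with $p$ lower-level equations and two lower-level inequalities. Each of these problems has a unique global minimizer, with first-order growth and a single active index. At this index, no lower-level Lagrange multiplier exists, and the gradients of the objective and of all active constraint functions are linearly independent. Moreover, a necessary optimality condition that uses only derivatives of the constraints of order at most $p-5$ at the active index holds there for every smooth objective function.

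**Key Words.** Generalized semi-infinite programming, first-order optimality conditions, reduction ansatz, genericity, Mangasarian–Fromovitz constraint qualification, topological degree.

## 1. Introduction

This paper deals with the generalized semi-infinite problem

$$\min f(x),\qquad\text{s.t.}\quad x\in S:=\{x\in\mathbb R^n\mid g(x,y)\le 0,\ y\in Y(x)\},\tag{1}$$

where

$$Y(x):=\{y\in\mathbb R^k\mid h_i(x,y)=0,\ 1\le i\le p,\ \ h_i(x,y)\le0,\ p<i\le q\}.$$

Rückmann and Shapiro (Ref. 1) derived first-order optimality conditions for (1) in terms of the Lagrange multipliers of the lower-level problem, which is to maximize $g(x,\cdot)$ over $Y(x)$. Their basic hypothesis is the Mangasarian–Fromovitz constraint qualification (MFCQ) at the active indices. Since $Y(x)$ moves with $x$, this hypothesis can fail at some boundary points of $S$ in a way that no small perturbation repairs (Ref. 2). The scope of the theory therefore depends on whether such degenerate points can be the *solutions* of typical problems.

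For index sets given by inequalities, the known results are favorable. Stein and Still (Ref. 3) argued that the regularity needed for a reduction to finitely many smooth constraints should be expected at the solutions of generic problems, and they studied the linear case. Günzel, Jongen, and Stein conjectured (Ref. 4) and then proved (Ref. 5) that a symmetric form of the reduction ansatz holds generically at all local minimizers. References 6 and 7 describe the closure of the generic feasible set and the generic critical points. The genericity theorems of Refs. 5–7 concern the case $p=0$.

We show that generic regularity of solutions does not extend to the full model (1) of Refs. 1 and 8. For $p=16,22,28,\dots$, with suitable $n,k,q$, there is an open set of problems whose unique solution has an active index without Lagrange multipliers. No other first-order condition at the active index can take the place of the multiplier rule at these solutions. As $p$ grows, the same becomes true for conditions of any prescribed finite order. The dimension $n$ is large (several hundred thousand for $p=16$), and we make no claim about $1\le p\le15$.

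Section 2 states the main theorem. Section 3 proves the algebraic inequality on which it rests. In Section 4, we build a polynomial model problem and show that every nontrivial deformation of its lower-level system creates a feasible index with a larger lower-level objective value. Section 5 treats arbitrary smooth perturbations of the model.

Several ideas come from other fields. Burke, Lewis, and Overton (Ref. 9) showed that minimizers of the spectral abscissa can have multiple eigenvalues that persist under perturbation of the matrix family. There, the perturbations preserve the holomorphic structure of the characteristic equation, whereas we must allow all smooth real perturbations. Counting real zeros by the signature of a residue form is classical; see Eisenbud and Levine (Ref. 10) and Khovanskii (Ref. 11). The product used in Section 3.2 is modeled on the extremal examples of Ref. 11. The rigidity property of Section 3.1 is a form of the small tangent space condition of Iarrobino and Emsalem (Ref. 12), which Szafarczyk (Ref. 13) established for general cubic forms in sufficiently many variables. We need it for squarefree cubics and prove it directly.

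The following notation is used. By $B_r$ we denote the closed ball of radius $r$ about the origin of $\mathbb R^k$, and by $\partial_\xi$ the derivative in the direction $\xi$. The space of real forms of degree $j$ in $z=(z_1,\dots,z_m)$ is $\mathcal F_j$. For $I\subset\{1,\dots,m\}$, we write $z^I:=\prod_{a\in I}z_a$, and $I^c$ is the complement of $I$. A polynomial is multilinear in $z$ if it has degree at most one in each $z_a$.

## 2. Basic Notions and Main Result

All problem data $f,g,h_1,\dots,h_q$ are of class $C^\infty$.

**2.1. Multiplier Rule.** For $x\in S$, the set of active indices is

$$Y_0(x):=\{y\in Y(x)\mid g(x,y)=0\}.$$

Put $L(x,y,\alpha):=g(x,y)-\sum_{i=1}^q\alpha_ih_i(x,y)$. For $y\in Y_0(x)$, the set of lower-level Lagrange multipliers is

$$A(x,y):=\{\alpha\mid\nabla_yL(x,y,\alpha)=0,\ \ \alpha_i\ge0\text{ and }\alpha_ih_i(x,y)=0\text{ for }i>p\}.$$

It is nonempty if the MFCQ holds at $y$.

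Let $x^*$ be a local minimizer near which the sets $Y(x)$ are uniformly bounded, and let the MFCQ hold on $Y_0(x^*)$. By Theorem 3.1 of Ref. 1, there are finitely many $y^l\in Y_0(x^*)$ and $\alpha^l\in A(x^*,y^l)$, and numbers $\lambda_0,\lambda_l\ge0$, not all zero, such that

$$\lambda_0\nabla f(x^*)+\sum_l\lambda_l\nabla_xL(x^*,y^l,\alpha^l)=0.\tag{2}$$

**2.2. Perturbations.** We use the strong (Whitney) $C^r$ topology on the data. A basic neighborhood is given by bounding the changes of all derivatives of order at most $r$ by a positive continuous function. A generic property holds on a dense set of problems, so it cannot fail on a nonempty open set.

The simplest stable degeneracy of the index set does not give a stable minimizer.

**Example 2.1.** Let $Y(x)=\{y\in\mathbb R\mid y^2=x_1\}$ and $g(x,y)=y-x_2$. At $x=0$, the active index $y=0$ has no Lagrange multiplier. However, $S$ contains the half-plane $\{x_1<0\}$. Hence, $x=0$ can be a local minimizer only in the exceptional case $\partial f/\partial x_2(0)=0$.

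What we need is a singularity whose feasible deformations lie in a pointed cone. Its existence leads to the following theorem.

**Theorem 2.1.** Let $m\in\{15,21,27,\dots\}$, $p=m+1$, $k=m+2$, and $q=m+3$. There exist $n$ and a problem (1) with polynomial data such that every problem in some strong $C^{m-2}$ neighborhood of it has the following properties.

(i) The sets $Y(x)$ are locally uniformly bounded. There is a unique global minimizer $x^*$. It is not isolated in $S$, and for some $c_1>0$,

$$f(x)\ge f(x^*)+c_1|x-x^*|,\qquad\text{for all }x\in S\text{ near }x^*.$$

(ii) The set $Y(x^*)$ is infinite, and $Y_0(x^*)$ is a singleton $\{y^*\}$. Moreover,

$$\nabla_yh_i(x^*,y^*)=0,\quad 1\le i\le p,\qquad A(x^*,y^*)=\emptyset .$$

(iii) The constraints active at $y^*$ are $h_1,\dots,h_{p+1}$. The gradients of $f,g,h_1,\dots,h_{p+1}$ with respect to $(x,y)$ are linearly independent at $(x^*,y^*)$.

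(iv) For every $\tilde f\in C^\infty(\mathbb R^n)$, there is a smooth function $\tilde h_p$ such that $x^*$ is a local minimizer of the problem in which $f,h_p$ are replaced by $\tilde f,\tilde h_p$. The difference $\tilde h_p-h_p$ has compact support, it vanishes on $\{x^*\}\times\mathbb R^k$, and all its derivatives of order at most $p-5$ vanish at $(x^*,y^*)$.

By (ii) and (iii), the MFCQ and the rule (2) fail at $x^*$. So does every form of the reduction ansatz that implies (2). Hence, in these dimensions, none of these properties is generic at minimizers.

The rule of Ref. 8, which admits lower-level Fritz John multipliers, remains true. By (iii), however, it can hold only with $\lambda_0=0$.

Assertion (iv) shows that this defect is not due to the particular form of these rules. Consider any necessary optimality condition that is valid for all smooth problems with locally uniformly bounded index sets. Suppose that it depends only on the objective function, on the lower-level problem at $x^*$, and on derivatives of $g,h_i$ of order at most $p-5$ at the active indices. By (iv), it is satisfied at $x^*$ for every smooth objective function. This includes $-f$, for which $x^*$ is not a local minimizer by (i).

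In the rest of the paper, $m,p,k,q$ are as in Theorem 2.1, and $D:=m-3$.

## 3. Inequality for Systems of Polynomials

**3.1. Rigid Functionals.** For a linear functional $T$ on $\mathcal F_3$, put

$$K(T):=\{\kappa\in\mathcal F_2\mid T(\lambda\kappa)=0,\ \lambda\in\mathcal F_1\}.$$

We call $T$ *rigid* if the following two conditions hold.

(R1) If $\lambda\in\mathcal F_1$ and $T(\lambda\pi)=0$ for all $\pi\in\mathcal F_2$, then $\lambda=0$.

(R2) Every linear functional on $\mathcal F_4$ that vanishes on all products $\kappa\kappa'$ with $\kappa,\kappa'\in K(T)$ equals $T\circ\partial_\xi$ for some $\xi\in\mathbb R^m$.

The functionals $T\circ\partial_\xi$ always vanish on these products. If $T\ne0$, they form a space of dimension $m$, because $\partial_\xi$ maps $\mathcal F_4$ onto $\mathcal F_3$ for $\xi\neq0$. Thus, the span of the products has codimension at least $m$, and (R2) says that the codimension equals $m$.

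We call $T$ *squarefree* if it vanishes on all monomials divisible by some $z_a^2$. In that case,

$$T(\partial_\xi(z_a^2\pi))=2\xi_aT(z_a\pi),\qquad\pi\in\mathcal F_2.\tag{3}$$

**Lemma 3.1.** There is a squarefree rigid functional $T_0$. For any linear functional $T_1$ on $\mathcal F_3$, the functional $T_1+\varepsilon T_0$ is rigid for all but finitely many $\varepsilon$.

**Proof.** Write $m=3N$, where $N\ge5$ is odd. Let $\Gamma$ be the generalized Petersen graph with vertices $O_i,I_i$, $i\in\mathbb Z/N$, and edges $O_iO_{i+1}$, $I_iI_{i+2}$, $O_iI_i$. It consists of two cycles of length $N$ joined by $N$ disjoint spokes, and each vertex has degree three.

A cycle of length at most four would consist of two spokes and one edge from each long cycle. This would require $1\equiv\pm2\pmod N$. Hence, $\Gamma$ has no such cycle. Also, deleting both endpoints of an edge leaves a connected graph, since the remainders of the two long cycles are connected and are still joined by a spoke.

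Index the variables $z_a$ by the $m$ edges. For a vertex $A$, let the *star* $\sigma_A$ be the product of the three variables at $A$. For an edge $a$ at $A$, put $\pi_{A,a}:=\sigma_A/z_a$. Define $T_0$ to be $1$ on the stars and $0$ on all other monomials. Since $T_0(z_b\pi_{A,a})=\delta_{ab}$, condition (R1) holds.

Call two edges adjacent if they are distinct and share a vertex. The space $K(T_0)$ contains

$$z_az_b\quad(a,b\text{ not adjacent}),\qquad\pi_{A,a}-\pi_{A',a}\quad(a=AA').$$

Let $W$ be a functional on $\mathcal F_4$ that vanishes on products of two elements of $K(T_0)$. We treat three types of monomials.

(a) Consider $z_d\sigma_C$, where the edge $d$ is not at $C$. If an edge $a=CC'$ shares no vertex with $d$, then $W$ vanishes on $z_dz_a(\pi_{C,a}-\pi_{C',a})$. Hence, $W(z_d\sigma_C)=W(z_d\sigma_{C'})$. By connectedness, $W(z_d\sigma_C)$ has the same value $\xi_d$ for all $C$ not on $d$. The functional $T_0\circ\partial_\xi$ takes the same values. After subtracting it, we may assume that $W$ vanishes on all monomials of this type. It remains to show that $W=0$.

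(b) Consider a monomial $z_az_bz_cz_d$, possibly with repeated factors, that is divisible by no star. Its edges form a disjoint union of paths. Coloring each path alternately with two colors, we find two factors whose edges are not adjacent, say $c,d$.

If the four factors split into two nonadjacent pairs, then $W$ vanishes on the monomial. Suppose that they do not. Then, $a,b$ meet at a vertex $A$. The third edge $e=AA'$ at $A$ differs from $c,d$. As there are no triangles, neither $c$ nor $d$ is adjacent to both $a$ and $b$. Each of the splittings $(ac)(bd)$ and $(ad)(bc)$ contains an adjacent pair. Hence, after exchanging $a,b$ if necessary, both $c$ and $d$ are adjacent to $a$.

Let $a',b'$ be the edges at $A'$ other than $e$. Neither is adjacent to $c$ or $d$, since this would produce a cycle of length at most four. Therefore,

$$W(z_az_b\cdot z_cz_d)=W(z_{a'}z_{b'}\cdot z_cz_d)=W(z_{a'}z_c\cdot z_{b'}z_d)=0.$$

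(c) Consider $z_d\sigma_A$, where the edges at $A$ are $d$, $b=AB$, and $c=AC$. Then,

$$(\pi_{A,b}-\pi_{B,b})(\pi_{A,c}-\pi_{C,c})=z_d\sigma_A-z_d\sigma_B-z_d\sigma_C+\pi_{B,b}\pi_{C,c}.$$

The two middle terms are of type (a). The last is of type (b), because the edges of $\pi_{B,b}$ share no vertex with those of $\pi_{C,c}$. Hence, $W(z_d\sigma_A)=0$, and (R2) is proved.

For the last assertion, consider $T_0+\theta T_1$. Condition (R1) follows from the nonvanishing of a minor that is polynomial in $\theta$ and nonzero at $\theta=0$. Where this minor is nonzero, Cramer's rule gives a basis of $K(T_0+\theta T_1)$ that is rational in $\theta$. Condition (R2) then follows from the nonvanishing of a minor that is rational in $\theta$ and nonzero at $\theta=0$. Thus, only finitely many $\theta$ are excluded. Rigidity is preserved under multiplication by nonzero constants, so we may take $\theta=1/\varepsilon$. □

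**3.2. Polynomial with a Prescribed Sign Pattern.** Put

$$\omega(z):=\sum_{a=1}^m\frac{1+z_a}{2},\qquad P_0(z):=-\prod_{j=2}^{m-2}\Big(\omega(z)-j-\frac12\Big).$$

On $\{-1,1\}^m$, we have $z_1\cdots z_m=(-1)^{m-\omega(z)}$. Thus, $z_1\cdots z_mP_0(z)$ is negative at the $m+1$ vertices with $\omega(z)\in\{1,m\}$, and it is positive at all other vertices.

Replacing each $z_a^2$ by $1$ turns $P_0$ into a multilinear polynomial of degree at most $D$ with the same values at the vertices. Add $\varepsilon\sum_{|J|=3}T_0(z^J)z^{J^c}$, and call the result $\sum_{|I|\le D}c_Iz^I$. Define

$$F(t,z):=\sum_{|I|\le D}c_It^{D-|I|}z^I.$$

By Lemma 3.1, we can fix a small $\varepsilon$ such that the following properties hold.

(F1) The function $z_1\cdots z_mF(1,z)$ is negative at exactly $m+1$ points of $\{-1,1\}^m$ and positive at the others.

(F2) The squarefree functional $T$ given by $T(z^J):=c_{J^c}$, $|J|=3$, is rigid.

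From now on, $K:=K(T)$.

Put $D_1=\dots=D_m:=2$, $D_p:=D$, and $D_{p+1}:=1$. Let $w$ be a tuple of polynomials with $\deg w_i<D_i$. To the coefficient of a monomial of degree $j$ in $w_i$, we assign the *weight* $D_i-j$. Define

$$\rho(w):=\max|\text{coefficient}|^{1/\text{weight}},\qquad(\lambda*w)_i:=\lambda^{D_i}w_i(\cdot/\lambda),\quad\lambda>0,$$

where the maximum is over all coefficients of $w$. Then, $\rho(\lambda*w)=\lambda\rho(w)$.

**3.3. Residue Form.** Let $Z$ be the space of tuples $w=(w_1,\dots,w_p)$ of polynomials in $z$ such that $w_a$ is affine and has no $z_a$ term for $a\le m$, and $w_p$ is multilinear of degree less than $D$. With $w\in Z$, we associate the system

$$Q^w_a:=z_a^2+w_a,\quad a=1,\dots,m,\qquad F^w:=F(0,\cdot)+w_p.$$

The leading monomials $z_a^2$ are pairwise coprime, so the $Q_a^w$ form a Gröbner basis. Hence, the monomials $z^I$ are a basis of the algebra $\mathcal C_w:=\mathbb R[z]/(Q_1^w,\dots,Q^w_m)$. Reduction to this basis lowers the degree of every monomial that is not multilinear. Let $\tau_w(P)$ be the coefficient of $z_1\cdots z_m$ in the reduction of $P$, and put

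$$\varphi_w(P):=\tau_w(F^wP).$$

The functional $\varphi_w$ vanishes on all multiples of the $Q_a^w$. Since $D=m-3$,

$$\varphi_w=0\ \text{ on }\mathcal F_0,\mathcal F_1,\mathcal F_2,\qquad\varphi_w=T\ \text{ on }\mathcal F_3.\tag{4}$$

For fixed $P$, the value $\varphi_w(P)$ is a polynomial in $w$. The substitution $z\mapsto\lambda z$ gives

$$\varphi_{\lambda*w}(P)=\lambda^{j-3}\varphi_w(P),\qquad P\in\mathcal F_j.\tag{5}$$

Fix a basis $(\kappa_i)$ of $K$, and define

$$\ell(w):=\sum_i\varphi_w(\kappa_i^2).$$

By (5), $\ell$ is a linear function of the coefficients of weight one.

Let $\operatorname{ind}(w)$ be the number of negative eigenvalues of the symmetric form

$$H_w(P,P'):=\varphi_w(PP')$$

on $\mathcal C_w$. By (5), it is invariant under $w\mapsto\lambda*w$. The set

$$Z_+:=\{w\in Z\mid\operatorname{ind}(w)\le m+1\}$$

is therefore invariant under this scaling, and it is closed.

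**Proposition 3.1.** There is a constant $C>0$ such that

$$\rho(w)\le C\ell(w),\qquad\text{for all }w\in Z_+.\tag{6}$$

**Proof.** By homogeneity and the compactness of $Z_+\cap\{\rho=1\}$, it suffices to show that $\ell(w)\ge0$ on $Z_+$, with equality only for $w=0$. Fix $w\in Z_+$, and omit it from the notation $\varphi_w,H_w,\mathcal C_w$.

*Step 1.* Let $\Lambda\subset\mathcal C$ be the $(m+1)$-dimensional space of affine polynomials. By (4), $H$ vanishes on $\Lambda\times\Lambda$. No nonzero element of $\Lambda$ is orthogonal to all of $\mathcal C$. Indeed, pairing with $\mathcal F_2$ detects its linear part by (R1), and pairing with $\mathcal F_3$ detects a nonzero constant.

Choose a subspace $\Lambda'$ of dimension $m+1$ that is paired nondegenerately with $\Lambda$. On $\Lambda\oplus\Lambda'$, the form $H$ is nondegenerate and has exactly $m+1$ negative eigenvalues. Since $w\in Z_+$, the form is positive semidefinite on the orthogonal complement $E$ of $\Lambda\oplus\Lambda'$.

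By (4), each $\kappa\in K$ is orthogonal to $\Lambda$. Thus, $\kappa=\lambda_\kappa+e_\kappa$ in $\mathcal C$, with $\lambda_\kappa\in\Lambda$ and $e_\kappa\in E$. Consequently,

$$\varphi(\kappa^2)=H(e_\kappa,e_\kappa)\ge0,$$

and so $\ell(w)\ge0$.

*Step 2.* Suppose that $\ell(w)=0$. By semidefiniteness, each $e_{\kappa_i}$ is orthogonal to $E$, and hence to $\mathcal C$. By linearity,

$$\varphi(\kappa P)=\varphi(\lambda_\kappa P),\qquad\kappa\in K,\ P\in\mathbb R[z].\tag{7}$$

In particular, $\varphi(\kappa\kappa')=0$ for $\kappa,\kappa'\in K$. By (R2), $\varphi=T\circ\partial_\xi$ on $\mathcal F_4$ for some $\xi$.

Let $w_a'$ be the linear part of $w_a$, $a\le m$. By (3) and (4),

$$2\xi_aT(z_a\pi)=\varphi(z_a^2\pi)=-\varphi(w_a\pi)=-T(w_a'\pi),\qquad\pi\in\mathcal F_2.$$

Condition (R1) gives $w_a'=-2\xi_az_a$. But $w_a$ has no $z_a$ term. Hence, $\xi=0$, the polynomials $w_1,\dots,w_m$ are constants, and $\varphi=0$ on $\mathcal F_4$. Taking $P\in\mathcal F_2$ in (7) and using (R1), we see that each $\lambda_\kappa$ is a constant as well.

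*Step 3.* We prove by induction that $\varphi=0$ on $\mathcal F_j$ for all $j\ge4$. Let $j\ge5$, and let $\mu$ be a monomial of degree $j-4$. By (7),

$$\varphi(\mu\kappa\kappa')=\lambda_\kappa\varphi(\mu\kappa')=0,\qquad\kappa,\kappa'\in K.$$

The last equality follows from the definition of $K$ if $j=5$, and from the induction hypothesis if $j>5$. By (R2), there is a vector $\xi=\xi(\mu)$ such that $\varphi(\mu P)=T(\partial_\xi P)$ for all $P\in\mathcal F_4$. By (3),

$$2\xi_aT(z_a\pi)=\varphi(\mu z_a^2\pi)=-w_a\varphi(\mu\pi),\qquad\pi\in\mathcal F_2.\tag{8}$$

For $j=5$ and $\mu=z_b$, this means that $2\xi_az_a=-w_az_b$. Choosing $b\ne a$ gives $w_a=0$ for every $a\le m$. The right side of (8) therefore vanishes for every $j\geq 5$ and every $\mu$. Hence, $\xi(\mu)=0$, which completes the induction.

We now have $Q_a^w=z_a^2$, so $\varphi(z^J)$ is the coefficient of $z^{J^c}$ in $F^w$. It vanishes for $|J|\ge4$. Thus, $w_p=0$, and so $w=0$. □

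The index has a topological meaning. Let $J^w$ be the Jacobian determinant of $Q^w=(Q^w_1,\dots,Q^w_m)$. Call $w$ *regular* if $J^wF^w$ vanishes at no complex zero of $Q^w$. Equivalently, the determinant $\Delta(w)$ of multiplication by $J^wF^w$ on $\mathcal C_w$ is nonzero. The function $\Delta$ is a polynomial, and regularity is invariant under scaling.

For regular $w$, the system $Q^w=0$ has $2^m$ simple complex zeros $\zeta$ and none at infinity. For such a system of $m$ quadratic equations, the Euler–Jacobi theorem (Ref. 14, Chapter 5) states that

$$\sum_\zeta P(\zeta)/J^w(\zeta)=0,\qquad\text{if }\deg P<m.$$

As a functional of $P$, this sum is therefore a multiple of $\tau_w$. Both functionals take the value $2^m$ at $P=J^w$, so they coincide. Hence,

$$H_w(P,P)=\sum_\zeta P(\zeta)^2F^w(\zeta)/J^w(\zeta).$$

Evaluation at the zeros identifies $\mathcal C_w$ with a product of copies of $\mathbb R$ and $\mathbb C$. Each conjugate pair of nonreal zeros contributes one positive and one negative square. Thus, $H_w$ is nondegenerate, and

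$$2^m-2\operatorname{ind}(w)=\sum_{\zeta\text{ real}}\operatorname{sign}\big(J^w(\zeta)F^w(\zeta)\big).\tag{9}$$

## 4. Model Problem

Write $y=(t,s,z)\in\mathbb R\times\mathbb R\times\mathbb R^m$, and note that $p+1=k$. Define $h^0:\mathbb R^k\to\mathbb R^k$ by

$$h^0_a:=z_a^2-t^2,\quad a\le m,\qquad h_p^0:=F(t,z),\qquad h^0_{p+1}:=-s.$$

The component $h_i^0$ is homogeneous of degree $D_i$. By (F1),

$$h^0_1(y)=\dots=h^0_p(y)=0\quad\text{only if}\quad(t,z)=0.\tag{10}$$

Let $\hat X$ be the space of tuples $u=(u_1,\dots,u_{p+1})$ of polynomials in $y$ with the following properties: $u_a$ is affine and has no $z_a$ term for $a\le m$; $u_p$ has degree less than $D$ and is multilinear in $z$; and $u_{p+1}=0$.

For fixed $(t,s)$, the first $p$ components of $h^0+u$, viewed as polynomials in $z$, form the system associated with an element $w(u,t,s)\in Z$. Each coefficient of weight $j$ of $w(u,t,s)$ has the form

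$$\text{const}\cdot t^j+(\text{a polynomial in }(t,s)\text{ of degree less than }j).\tag{11}$$

The first term comes from $h^0$. The coefficients of the second term are coefficients of $u$, and every coefficient of $u$ occurs in this way.

By (F1) and (9), the element $w^1:=w(0,1,0)$ is regular and has index $m+1$. It is nonzero, so (6) gives $\gamma:=\ell(w^1)>0$. Define

$$X:=\{u\in\hat X\mid\ell(w(u,0,0))=0\}.$$

This linear space is invariant under scaling. By (11),

$$\ell(w(u,t,s))=\gamma t,\qquad u\in X.\tag{12}$$

Put $n:=1+\dim X$, and identify $\mathbb R^n$ with the space of pairs $x=(x_0,u)\in\mathbb R\times X$. The *model problem* has the data

$$\bar f:=x_0,\qquad\bar g:=t-s-x_0,\qquad\bar h_i:=h_i^0(y)+u_i(y),\quad i\le p+1,\qquad\bar h_q:=s-3.\tag{13}$$

**4.1. Stable Zeros.** A *cylinder* is a set of the form

$$\Pi=\{(t,s,z)\mid t_0\le t\le t_1,\ s=s_0,\ |z|\le R_0\}.$$

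We say that $u$ has a *stable zero* in $\Pi$ if every continuous map $\Pi\to\mathbb R^p$ that is sufficiently close to $(h_i^0+u_i)_{i\le p}$ in the uniform norm has a zero.

**Lemma 4.1.** Let $u\in X$.

(i) If $w(u,t,s)\notin Z_+$, then $u$ has a stable zero in a cylinder with $s_0=s$ and $t_0\ge t$.

(ii) If $u\ne0$, then $w(u,t,s)\notin Z_+$ for some $0<s<t<1$.

(iii) If $u=0$, then for any $\varepsilon>0$ and any $s_0$, there is a stable zero in a cylinder with $t_0=-\varepsilon$ and $t_1=\varepsilon$. The radius and the required closeness do not depend on $s_0$.

**Proof.** We first show that, if $w(u,t_0,s_0)$ and $w(u,t_1,s_0)$ are regular and have different indices, then $u$ has a stable zero in $\Pi$ for large $R_0$.

Choose $R_0$ so that the first $m$ components of $h^0+u$ have no common zero with $t_0\le t\le t_1$, $s=s_0$, and $|z|\ge R_0$. Suppose that a nearby continuous map $(\tilde Q,\tilde F):\Pi\to\mathbb R^m\times\mathbb R$ has no zero. The zeros of $\tilde Q$ stay away from $|z|=R_0$, and they split into two compact sets on which $\tilde F>0$ and $\tilde F<0$, respectively. By the homotopy invariance of the Brouwer degree on varying domains (Ref. 15), the two numbers

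$$\deg\big(\tilde Q(t,s_0,\cdot),\ \{z\mid |z|<R_0,\ \pm\tilde F(t,s_0,z)>0\},\ 0\big)$$

do not depend on $t$. At $t=t_0$ and $t=t_1$, the zeros of $\tilde Q$ lie in small balls around the simple real zeros $\zeta$ of the unperturbed system. On each such ball, $\tilde F$ has the sign of $F^w(\zeta)$, and $\tilde Q$ has degree $\operatorname{sign}J^w(\zeta)$. At both ends, the difference of the two degrees is therefore the right side of (9). This contradicts the assumption on the indices.

(i) By (11), $t_1^{-1}*w(u,t_1,s)\to w^1$ as $t_1\to\infty$. Hence, $w(u,t_1,s)$ is regular and has index $m+1$ for large $t_1$. In particular, $\Delta(w(u,\cdot,s))$ is a nonzero polynomial. Since $Z_+$ is closed, we can choose $t_0\ge t$ near $t$ such that $w(u,t_0,s)$ is regular and has index greater than $m+1$. The preceding argument applies.

(ii) Suppose that $w(u,t,s)\in Z_+$ on the whole triangle $0<s<t<1$. By (6) and (12), each expression (11) is $O(t^j)$ there. A polynomial of degree less than $j$ with this property vanishes on every ray from the origin through the triangle, and hence identically. Thus, $u=0$.

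(iii) For $w(0,\varepsilon,s_0)=\varepsilon*w^1$, the sum in (9) equals $2^m-2(m+1)\ne0$. The form $z_1\cdots z_mF(t,z)$ has odd degree $2m-3$. Hence, $w(0,-\varepsilon,s_0)$ is regular, and its sum has the opposite sign. The first $p$ components of $h^0$ do not involve $s$, which gives the uniformity in $s_0$. □

**4.2. Uniform Estimate.** For a map $e$ with values in $\mathbb R^{p+1}$, let $Y_e$ be the set of points of its domain at which $e_1=\dots=e_p=0$ and $e_{p+1}\le0$.

**Proposition 4.1.** There are $c,\delta>0$ and $R\ge1$ with the following property. Let $u\in X$ with $R\rho(u)\le1$, and let $e:B_1\to\mathbb R^{p+1}$ be a continuous map satisfying

$$|e_i(y)-h_i^0(y)-u_i(y)|\le\delta|y|^{D_i},\qquad y\in B_1,\ i\le p+1.\tag{14}$$

Then:

(i) There is a point $y=(t,s,z)\in Y_e$ with $t-s-\delta|y|\ge c\rho(u)$.

(ii) If $u=0$, then every nonzero $y\in Y_e$ satisfies $t-s+\delta|y|<0$.

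**Proof.** (i) For $u=0$, take $y=0$. Otherwise, put $\rho=\rho(u)$, and replace $u$ by $\rho^{-1}*u$ and $e_i$ by $\rho^{-D_i}e_i(\rho\,\cdot)$. This reduces the assertion to the case where $\rho(u)=1$ and (14) holds on $B_R$.

Let $\hat u\in X$ with $\rho(\hat u)=1$. By Lemma 4.1(i) and (ii), $\hat u$ has a stable zero in a cylinder $\Pi$ with $0<s_0<t_0$. Suppose that $\Pi\subset B_R$, that $u$ is near $\hat u$, and that $\delta$ is small. Then, $e_1,\dots,e_p$ have a common zero $y\in\Pi$, and

$$e_{p+1}(y)\le-s_0+\delta|y|<0,\qquad t-s-\delta|y|\ge(t_0-s_0)/2.$$

A finite covering of the compact set $X\cap\{\rho=1\}$ gives uniform constants. They remain valid when $\delta$ is decreased.

(ii) By (10), the system

$$h_1^0=\dots=h_p^0=0,\qquad s\ge0,\qquad t-s\ge0$$

has no solution on the unit sphere. By compactness, this remains true if each condition is relaxed by a sufficiently small $\delta$. A nonzero $y$ violating (ii) would give the solution $y/|y|$ of the relaxed system. □

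## 5. Perturbations of the Model Problem

A smooth map near $h^0$ need not be of the form $h^0+u$. We now bring it into the form (14) by operations that only translate its solution set.

**5.1. Normal Form.** Let $\mathcal E:=C^D(B_2,\mathbb R^{p+1})$ and $G:=\partial F/\partial t$. For a function $P$, let $[P]$ be the $(p+1)$-tuple with $P$ in position $p$ and zeros elsewhere. The constants $c,\delta,R$ are those of Proposition 4.1.

**Proposition 5.1.** There are an open neighborhood $\mathcal O$ of $h^0$ in $\mathcal E$ and $C^1$ maps $\eta:\mathcal O\to\mathbb R^k$ and $U:\mathcal O\to X$, with $|\eta|<1/2$ and $\rho(U)\le1$, that have the following properties.

(i) For small $u\in X$, we have $\eta(h^0+u)=0$ and $U(h^0+u)=u$.

(ii) The derivative of $\eta$ at $h^0$ in the direction $[G]$ is $(-1,0,0)$. Along any finite-dimensional family of maps in $\mathcal O$ that is jointly $C^\infty$ in the parameters and in $y$, the map $\eta$ is $C^\infty$.

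(iii) Let $e\in\mathcal O$, and let $\psi\in C^1(B_2)$ satisfy $|\nabla\psi-(1,-1,0)|\le\delta$. Then, some $y\in Y_e$ satisfies

$$\psi(y)\ge\psi(\eta(e))+c\rho(U(e)).$$

(iv) If, in addition, $U(e)=0$, then $e(\eta(e))=0$ and $\nabla e_i(\eta(e))=0$ for $i\le p$. Moreover, $\psi(y)<\psi(\eta(e))$ for all $y\in Y_e\cap B_{1/2}$ other than $\eta(e)$.

**Proof.** Let $V$ be the space of all $(p+1)$-tuples of polynomials in $y$ whose $i$th component has degree less than $D_i$. Consider the linear map $M\mapsto\sum_{a\le m}M_ah_a^0$ on $m$-tuples of polynomials in $y$ of degree at most $D-3$. Let $\mathcal M$ be a complement of its kernel.

Every polynomial of degree less than $D$ can be written uniquely as the sum of $\sum_aM_ah_a^0$, with $M\in\mathcal M$, and a polynomial of degree less than $D$ that is multilinear in $z$. Existence follows by replacing $z_a^2$ by $t^2$ repeatedly. Uniqueness holds because a polynomial that is multilinear in $z$ and vanishes whenever $z\in\{-t,t\}^m$ is zero.

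The tuple $\partial h^0/\partial t$ belongs to $\hat X$. The element $w(\partial h^0/\partial t,0,0)$ is the part of $w^1$ of weight one, so

$$\ell\big(w(\partial h^0/\partial t,0,0)\big)=\gamma\ne0.\tag{15}$$

Thus, $X$ is a hyperplane of $\hat X$. Its codimension in $V$ is $m+2+\dim\mathcal M=k+\dim\mathcal M$.

For $e\in\mathcal E$, $|\eta|<1/2$, and $M\in\mathcal M$, put

$$\hat e(y):=e(\eta+y)+\Big[\sum_{a\le m}M_a(y)e_a(\eta+y)\Big],\qquad y\in B_1.$$

For $y\in B_1$, we have $y\in Y_{\hat e}$ if and only if $\eta+y\in Y_e$. Let $\Theta(e,\eta,M)\in V$ consist of the Taylor polynomials of the $\hat e_i$ at $0$ of degree $D_i-1$. Only derivatives of order less than $D$ occur, so $\Theta$ is $C^1$. Its derivative with respect to $(\eta,M)$ at $(h^0,0,0)$ is

$$(\eta,M)\mapsto\partial_\eta h^0+\Big[\sum_aM_ah_a^0\Big].\tag{16}$$

Suppose that the tuple on the right of (16) lies in $X$. The absence of $z_a$ terms shows that the $z$ components of $\eta$ vanish. The last component shows that the $s$ component of $\eta$ vanishes. Multilinearity of the $p$th component then gives $M=0$, and (15) gives $\eta=0$. By the dimension count, (16) induces an isomorphism onto $V/X$.

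The implicit function theorem now gives locally unique $C^1$ maps $\eta(e),M(e)$ such that

$$U(e):=\Theta(e,\eta(e),M(e))\in X.$$

Assertion (i) follows from $\Theta(h^0+u,0,0)=u$. The derivative in (ii) follows from

$$[G]-\partial h^0/\partial t=(2t,\dots,2t,0,0)\in X.$$

The smoothness assertion in (ii) follows from the finite-dimensional implicit function theorem.

As $e\to h^0$ in $\mathcal E$, the map $\hat e$ formed with $\eta(e),M(e)$ tends to $h^0$ in $C^D(B_1)$. The function $\hat e_i-h_i^0-U_i(e)$ is the Taylor remainder of order $D_i$ of $\hat e_i-h_i^0$. After shrinking $\mathcal O$, we therefore have $R\rho(U(e))\le1$, and $\hat e$ satisfies (14) with $u=U(e)$. Finally,

$$|\psi(\eta+y)-\psi(\eta)-(t-s)|\le\delta|y|,\qquad y\in B_1.$$

Hence, (iii) and the inequality in (iv) follow from Proposition 4.1. The equalities in (iv) follow from $\Theta=0$ and the definition of $\hat e$. □

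**5.2. Proof of Theorem 2.1.** We call a problem *nearby* if it lies in a strong $C^{D+1}$ neighborhood of the model (13). This neighborhood will be shrunk finitely many times. Note that $D+1=m-2$.

*Step 1: Localization.* Suppose that a finite system of continuous equations and nonstrict inequalities has no solution in a closed set. Its maximal violation is then a positive continuous function on that set. Hence, the system remains unsolvable there for all data in a strong $C^0$ neighborhood.

The model index sets are locally uniformly bounded. Indeed, $0\le s\le3$ on them. By (10), for bounded $u$ and large $|(t,z)|$, at least one $h_i^0$ with $i\le p$ dominates the lower-degree polynomial $u_i$. So there is a continuous function $b$ such that the model index set at $x$ contains no point with $|y|\ge b(x)$. By the preceding observation, the same holds for nearby problems. Their index sets are thus locally uniformly bounded.

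For the model at $x=0$, the only $y\in Y(x)$ with $\bar g(x,y)\ge0$ is $y=0$. By compactness, we can choose a closed ball $B\subset\mathbb R^n$ about $0$ such that, for the model and hence for nearby problems,

$$x\in B,\quad y\in Y(x),\quad g(x,y)\ge0\qquad\Longrightarrow\qquad|y|<1/2.\tag{17}$$

We take $B$ so small that $h^0+u\in\mathcal O$ and Proposition 5.1(i) applies for all $(x_0,u)\in B$. For nearby problems and $x\in B$, we then have, on $B_2$,

$$e_x:=(h_i(x,\cdot))_{i\le p+1}\in\mathcal O,\qquad h_q(x,\cdot)<0,\qquad|\nabla_yg(x,\cdot)-(1,-1,0)|\le\delta.$$

*Step 2: Local minimality.* For a nearby problem, define on $B$

$$U_0(x):=-g(x,\eta(e_x)),\qquad\Phi(x):=(U_0(x),U(e_x))\in\mathbb R\times X.$$

For the model, $\Phi$ is the identity. As the data tend to those of the model, $x\mapsto e_x$ converges in $C^1(B,\mathcal E)$. Hence, $\Phi$ tends to the identity in $C^1(B)$. For nearby problems, $\Phi$ therefore has a zero $x^*\in\operatorname{int}B$, and

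$$|\Phi(x)|\ge|x-x^*|/2,\qquad x\in B.$$

Put $y^*:=\eta(e_{x^*})$. The pair $(x^*,y^*)$ tends to $(0,0)$ as the data tend to those of the model.

By (17) and Proposition 5.1(iv), every $x\in B$ with $U(e_x)=0$ and $U_0(x)\ge0$ is feasible, and $Y_0(x^*)=\{y^*\}$. Since $\Phi$ is a local diffeomorphism, $x^*$ is a feasible point that is not isolated in $S$.

On the other hand, Proposition 5.1(iii), applied with $\psi=g(x,\cdot)$, gives

$$U_0(x)\ge c\rho(U(e_x)),\qquad x\in S\cap B.\tag{18}$$

Since $\rho(U(e_x))\le1$, every coefficient of $U(e_x)$ is bounded in absolute value by $\rho(U(e_x))$. Thus, $U_0$ is at least a fixed positive multiple of $|\Phi|$ on $S\cap B$. So there is a constant $c_1>0$, independent of the nearby problem, such that

$$U_0(x)\ge2c_1|x-x^*|,\qquad x\in S\cap B.$$

For nearby problems, $|\nabla f-\nabla U_0|\le c_1$ on $B$. Therefore,

$$f(x)-f(x^*)\ge c_1|x-x^*|,\qquad x\in S\cap B.\tag{19}$$

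*Step 3: Global minimality.* Call $x$ *stably infeasible* if there are a bounded open neighborhood $N_x$ of $x$ and a cylinder $\Pi_x$ such that all points of $N_x$ are infeasible for every problem whose constraint functions are sufficiently close to those of the model, uniformly on $N_x\times\Pi_x$. Such points form an open set $\Omega$. A point $x=(x_0,u)$ belongs to $\Omega$ if $u$ has a stable zero in a cylinder with $0<s_0<3$ and $t_0-s_0>x_0$.

The set $\Omega$ contains every $x\ne0$ with $x_0\le0$. For $u\ne0$, this follows from Lemma 4.1(i) and (ii). For $u=0$, it follows from Lemma 4.1(iii) with $\varepsilon=s_0=|x_0|/3$.

Now let $x\notin\Omega$ and $x_0\le1$. By Lemma 4.1(i), $w(u,t,s)\in Z_+$ for $(t,s)\in[4,5]\times[1,2]$. By (6) and (12), the polynomials (11) are bounded on this rectangle independently of $x$. Hence, $u$ is bounded.

It follows that the set $\{x\notin\Omega\cup\operatorname{int}B\mid x_0\le1\}$ is compact and that $x_0>0$ on it. So, for some $\varepsilon_0>0$, the closed set

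$$\{x\notin\operatorname{int}B\mid x_0\le\varepsilon_0\}$$

is contained in $\Omega$. Taking a locally finite refinement of its covering by the sets $N_x$, we obtain a strong $C^0$ neighborhood of the model in which all its points are infeasible.

We may also assume that $|f-\bar f|<\varepsilon_0/3$ everywhere and that $|x^*_0|<\varepsilon_0/3$. Then,

$$f(x)>2\varepsilon_0/3>f(x^*),\qquad x\in S\setminus B.$$

Together with (19), this proves (i).

*Step 4: The active index.* By Lemma 4.1(iii), for nearby problems and each $s_0\in[1,2]$, the functions $h_i(x^*,\cdot)$, $i\le p$, have a common zero with $s=s_0$ in a fixed compact set. Both inequality constraints hold strictly there. Hence, $Y(x^*)$ is infinite.

By Proposition 5.1(iv), the active constraints at $y^*$ are $h_1,\dots,h_{p+1}$, and $\nabla_yh_i(x^*,y^*)=0$ for $i\le p$. The vectors $\nabla_yg(x^*,y^*)$ and $\nabla_yh_{p+1}(x^*,y^*)$ are close to $(1,-1,0)$ and $(0,-1,0)$, so they are linearly independent. Thus, $A(x^*,y^*)=\emptyset$, and (ii) holds.

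At $(x,y)=(0,0)$, the differentials of $\bar f,\bar g,\bar h_1,\dots,\bar h_{p+1}$ are the linear functions

$$x_0,\qquad t-s-x_0,\qquad u_1(0),\dots,u_p(0),\qquad-s.$$

The constant terms $u_i(0)$, $i\le p$, have weight at least two, so they are unrestricted in $X$. These linear functions are therefore independent. By continuity, (iii) follows.

*Step 5: Arbitrary objective functions.* For $(x,\theta)$ near $(x^*,0)$, put

$$e_{x,\theta}:=e_x+\theta\,[G(\cdot-y^*)],\qquad\Psi(x,\theta):=g(x,\eta(e_{x,\theta})).$$

The function $\Psi$ is $C^\infty$, and $\Psi(x^*,0)=0$. By Proposition 5.1(ii), $\partial\Psi/\partial\theta(x^*,0)=-1$ for the model. By continuity, this derivative is nonzero for nearby problems.

Fix such a problem, and let $\tilde f\in C^\infty(\mathbb R^n)$. The implicit function theorem gives a smooth function $\theta(x)$ with $\theta(x^*)=0$ and

$$\Psi(x,\theta(x))=\tilde f(x^*)-\tilde f(x),\qquad\text{for }x\text{ near }x^*.$$

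Extend the germ of $\theta$ to a smooth function with compact support. Choose a smooth function $\chi$ on $\mathbb R^k$ with compact support and $\chi=1$ on $B_2$. Define

$$\tilde h_p(x,y):=h_p(x,y)+\theta(x)\chi(y)G(y-y^*).$$

The added term has compact support and vanishes for $x=x^*$. Since $G$ is homogeneous of degree $D-1$ and $\theta(x^*)=0$, all derivatives of this term of order at most $D-1=p-5$ vanish at $(x^*,y^*)$.

The lower-level problem at $x^*$ is unchanged, so $x^*$ remains feasible. If $x$ is near $x^*$ and feasible for the modified problem, then Proposition 5.1(iii), applied to $e_{x,\theta(x)}$, gives $\Psi(x,\theta(x))\le0$. This means that $\tilde f(x)\ge\tilde f(x^*)$. Hence, (iv) holds, and the theorem is proved. □

**Remark 5.1.** By (18), the coefficients of $U(e_x)$ of weight at least two are $O(|x-x^*|^2)$ on $S$. The contingent cone of $S$ at $x^*$ therefore lies in a proper subspace of $\mathbb R^n$. In particular, the closure of $S$ is not the epigraph of a Lipschitz function near $x^*$. For $p=0$, in contrast, the closure of the generic feasible set is a Lipschitz manifold with boundary (Ref. 6).

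**Remark 5.2.** Theorem 2.1 does not conflict with Refs. 5–7. Replacing each equation by two inequalities gives a problem with $p=0$, but its data are not generic in that class, where the two inequalities may be perturbed independently. The smallest $p$ for which the rule (2) can fail on an open set of problems is not determined here.

## References

1. RÜCKMANN, J. J., and SHAPIRO, A., *First-Order Optimality Conditions in Generalized Semi-Infinite Programming*, Journal of Optimization Theory and Applications, Vol. 101, pp. 677–691, 1999.
2. STEIN, O., *On Level Sets of Marginal Functions*, Optimization, Vol. 48, pp. 43–67, 2000.
3. STEIN, O., and STILL, G., *On Generalized Semi-Infinite Optimization and Bilevel Optimization*, European Journal of Operational Research, Vol. 142, pp. 444–462, 2002.
4. GÜNZEL, H., JONGEN, H. T., and STEIN, O., *Generalized Semi-Infinite Programming: The Symmetric Reduction Ansatz*, Optimization Letters, Vol. 2, pp. 415–424, 2008.
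5. GÜNZEL, H., JONGEN, H. T., and STEIN, O., *Generalized Semi-Infinite Programming: On Generic Local Minimizers*, Journal of Global Optimization, Vol. 42, pp. 413–421, 2008.
6. GUERRA-VÁZQUEZ, F., JONGEN, H. T., and SHIKHMAN, V., *General Semi-Infinite Programming: Symmetric Mangasarian–Fromovitz Constraint Qualification and the Closure of the Feasible Set*, SIAM Journal on Optimization, Vol. 20, pp. 2487–2503, 2010.
7. JONGEN, H. T., and SHIKHMAN, V., *Generalized Semi-Infinite Programming: The Nonsmooth Symmetric Reduction Ansatz*, SIAM Journal on Optimization, Vol. 21, pp. 193–211, 2011.
8. JONGEN, H. T., RÜCKMANN, J. J., and STEIN, O., *Generalized Semi-Infinite Optimization: A First-Order Optimality Condition and Examples*, Mathematical Programming, Vol. 83, pp. 145–158, 1998.
9. BURKE, J. V., LEWIS, A. S., and OVERTON, M. L., *Optimal Stability and Eigenvalue Multiplicity*, Foundations of Computational Mathematics, Vol. 1, pp. 205–225, 2001.
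10. EISENBUD, D., and LEVINE, H. I., *An Algebraic Formula for the Degree of a $C^\infty$ Map Germ*, Annals of Mathematics, Vol. 106, pp. 19–44, 1977.
11. KHOVANSKII, A. G., *Index of a Polynomial Vector Field*, Functional Analysis and Its Applications, Vol. 13, pp. 38–45, 1979.
12. IARROBINO, A., and EMSALEM, J., *Some Zero-Dimensional Generic Singularities: Finite Algebras Having Small Tangent Space*, Compositio Mathematica, Vol. 36, pp. 145–188, 1978.
13. SZAFARCZYK, R., *New Elementary Components of the Gorenstein Locus of the Hilbert Scheme of Points*, arXiv:2206.03732, 2022.
14. GRIFFITHS, P., and HARRIS, J., *Principles of Algebraic Geometry*, Wiley, New York, New York, 1978.
15. LLOYD, N. G., *Degree Theory*, Cambridge University Press, Cambridge, England, 1978.
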